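# Exact Identification of Piecewise Constant Parameters without Peaking under Three Turns of Excitation

Claude

*Autonomous unpublished manuscript*

**Summary.** An identifier that recovers constant regression parameters exactly from a data window may amplify a parameter jump inside that window. We study how much of this peaking is unavoidable for a sampled regression with $n$ parameters and fewer than $n$ outputs, with no restriction on the number or spacing of the jumps. The answer depends on the excitation angle $\Psi$, the least angle through which a unit vector must turn to stay orthogonal to the regressor.

For disturbance-free data and $\Psi\ge6\pi$, we construct an identifier whose Euclidean error never exceeds the sum of the jump amplitudes in the window, in any dimension. It stores the window and solves convex programs. Under a robust form of the angle condition, a disturbance with a known bound adds only a term proportional to that bound. No threshold below $\pi/\sqrt2$ works in all dimensions. Linear identifiers need, in the worst case, an angle of exact order $\sqrt n$. For every $\Psi>0$, the least disturbance-free amplification is within a factor $\sqrt2$ of $1/\sin\min\{\Psi,\pi/2\}$.

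**Keywords:** identification, linear regression, piecewise constant parameters, finite excitation, peaking, total variation

## 1 Introduction

Many problems of adaptive control reduce to estimating the parameters of a linear regression. When these parameters can jump, two properties are desirable:

- *exactness:* constant parameters are recovered from a finite stretch of data;
- *absence of peaking:* the error caused by jumps does not exceed their total size.

The classical projection law [2] does not amplify jumps, because its steps are nonexpansive. In general, however, it converges only asymptotically.

Exactness is provided by least squares and by finite-time estimators built on dynamic regressor extension and mixing (DREM) [3]. Such schemes are adapted to jumps by resetting [4]. Recently, Saoud, Johnson and Sanfelice [5] proved exact recovery within a fixed delay after each jump, under persistent excitation and a dwell time.

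Glushchenko and Lastochkin [1] detect unknown jumps with a DREM residual and reset a single model. They also isolate the obstacle to the second property. Until the reset, the filters contain data from two regimes, and the least-squares solution has the error

$$\omega^{-1}\omega_{\rm old}\,(\theta_{\rm old}-\theta_{\rm new}). \tag{1}$$

Here $\omega$ is the weighted Gram matrix and $\omega_{\rm old}$ is its part collected before the jump [1, Proposition 3]. The matrix in (1) can have arbitrarily large norm. In [1, Section 4.1.1], the resulting peaking is handled by tuning a filter.

This raises the question studied here: **is the peaking a defect of particular filters, or is it forced by the regressor, and when can an exact identifier avoid it completely?**

Several lines of work are related.

- Penalizing the sum of the jump amplitudes is an established segmentation method [6].
- Convex body chasing [7, 8], applied to unknown time-varying plants in [9], bounds the *movement* of a consistent estimate by a dimension-dependent multiple of that sum. Our concern is the estimation error.
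- Linear methods are known to be suboptimal for statistical forecasting of sequences of bounded variation [10].

To our knowledge, these works do not answer the question. Our contributions are as follows.

**C1)** Three full turns of excitation suffice, in every dimension, for an exact identifier without peaking. No dwell time or switch detection is needed, and a robust version covers disturbances with a known bound (Theorem 2).

**C2)** For disturbance-free data, the excitation angle determines the least possible peaking up to explicit factors, which cannot be improved (Theorem 1 and Proposition 2).

**C3)** For disturbance-free data, the angle that guarantees a *linear* identifier without peaking is of exact order $\sqrt n$ (Theorem 3).

Some of the tools are classical. Theorem 1 combines the indistinguishability argument of optimal recovery [11] with two constants studied by Grünbaum [12, 13]. Lemma 1 in Appendix D is the projection inequality of nonpositively curved spaces [14], for the gluing construction used in billiard theory [15]. Doubling a movement budget is a standard device of online algorithms; see, for example, [7].

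Section 2 states the problem and Section 3 gives the results. Section 4 discusses tuning and other approaches, and Section 5 contains examples. The main proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the sum of singular values. For a sequence $x$, put $\Delta x_k=x_k-x_{k-1}$ and $V(x)=\sum_k\|\Delta x_k\|$. The regressor samples are $\varphi_k\in\mathbb R^{n\times m}$ with $m<n$. A sequence is *null* if $\varphi_k^{\rm T}x_k=0$ for all $k$.

**Definition 1.** The regressor is finitely exciting (FE) on $[a,b]$ with level $\alpha>0$ if $\sum_{k=a}^b\varphi_k\varphi_k^{\rm T}\succeq\alpha I$.

**Definition 2.** For $\delta\ge0$, the *excitation angle* on $[a,b]$ is

$$\Psi_\delta(a,b)=\min\Big\{\sum_{k=a+1}^b\angle(u_{k-1},u_k):\ \|u_k\|=1,\ \|\varphi_k^{\rm T}u_k\|\le\delta\ \text{ for }a\le k\le b\Big\}.$$

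For nonzero regressors with $n=2$, the angle $\Psi_0$ is the total rotation of the line spanned by $\varphi_k$, counting both directions positively.

## 2 Problem statement

Consider a window of samples of the regression in [1]:

$$y_k=\varphi_k^{\rm T}\theta_k+w_k,\qquad k=0,\dots,K,\quad K\ge1. \tag{2}$$

The signals $y_k$ and $\varphi_k$ are measured. The unknown sequence $\theta_k\in\mathbb R^n$ may jump at any indices, and $V(\theta)$ is the sum of its jump amplitudes.

**Assumption 1.** The dimensions satisfy $1\le m<n$, and $\|w_k\|\le w_{\max}$ for a known $w_{\max}\ge0$.

This assumption is in force throughout. We abbreviate $\Psi_\delta=\Psi_\delta(0,K)$ and $\Psi=\Psi_0$. A bar denotes truncation: $\bar\Psi_\delta=\min\{\Psi_\delta,\pi/2\}$.

An *identifier* maps the data of the window to an estimate $\hat\theta$ of $\theta_K$. Its *gain* is the least $G$ such that, for $w_{\max}=0$,

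$$\|\hat\theta-\theta_K\|\le G\,V(\theta)\quad\text{for all }\theta.$$

A finite gain implies exactness. An identifier is *linear* if $\hat\theta=\sum_kL_ky_k$, where the matrices $L_k$ may depend on all regressor samples. For a given regressor, let $G^*$ and $G^*_{\rm lin}$ be the infima of the gain over all identifiers and over linear ones.

The goal is to estimate these quantities and, where possible, to obtain

$$\|\hat\theta-\theta_K\|\le V(\theta)+r \tag{3}$$

with $r$ proportional to $w_{\max}$. An identifier satisfying (3) is called *peak-free*. On a moving window, its error after an isolated jump is at most the jump plus $r$. Once the window has passed the jump, the error is at most $r$.

*Remark 1.* For a linear identifier with finite gain, the disturbance-free error is linear in $\theta$ and vanishes on constant sequences. Hence

$$\theta_K-\hat\theta=\sum_{k=1}^KH_k\Delta\theta_k,\qquad G=\max_k\|H_k\|. \tag{4}$$

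Formula (1) is a special case. The gain is attained by a single jump, so a dwell time does not help a linear identifier.

## 3 Main result

Section 3.1 bounds the unavoidable peaking. Section 3.2 constructs the peak-free identifier, and Section 3.3 treats linear identifiers.

### 3.1 Unavoidable peaking

**Proposition 1.**

1. For $a<b\le c$,
$$\Psi_\delta(a,b)+\Psi_\delta(b,c)\le\Psi_\delta(a,c)\le\Psi_\delta(a,b-1)+\tfrac\pi2+\Psi_\delta(b,c).$$
2. The minimum of $V(x)$ over sequences with $\|\varphi_k^{\rm T}x_k\|\le\delta\|x_k\|$ and $\|x_K\|=1$ equals $\sin\bar\Psi_\delta$. It is attained with all $\|x_k\|\le1$.
3. Suppose that $[a,b]$ contains at most $L$ samples, that $\|\varphi_k\|\le\varphi_{\max}$, and that the regressor is FE on $[a,b]$ with level $\alpha$. Then $\Psi_\delta(a,b)\ge(\sqrt{\alpha/L}-\delta)/\varphi_{\max}$. Moreover, $\Psi>0$ if and only if the regressor is FE on $[0,K]$.

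The proof is in Appendix A.

Let $v$ be uniformly distributed on the unit sphere of $\mathbb R^d$, and put

$$J_d=\sqrt{\frac{2d}{d+1}},\qquad \Lambda_d=d\,{\rm E}|v_1|.$$

Then $J_1=\Lambda_1=1$, $J_d<\sqrt2$ and $\sqrt{2d/\pi}\le\Lambda_d\le\sqrt d$.

**Theorem 1.** Let $\Psi>0$ and $d=\dim\ker\varphi_K^{\rm T}$. Then

$$\frac1{\sin\bar\Psi}\le G^*\le\frac{J_d}{\sin\bar\Psi},\qquad G^*\le G^*_{\rm lin}\le\frac{\Lambda_d}{\sin\bar\Psi}.$$

In particular, $G^*=1$ requires $\Psi\ge\pi/2$. If $d=1$, this condition is also sufficient.

The proof is in Appendix B.

**Proposition 2.** Let $m=1$, $d=n-1$ and $0<\eta<1$.

1. For every $A\in(0,J_d\pi/2)$, some nowhere vanishing regressor has $\Psi\ge A$ and $G^*\ge(1-\eta)/\sin(A/J_d)$.
2. For every $A>0$, some nowhere vanishing regressor has $\Psi\ge A$ and $G^*_{\rm lin}\ge(1-\eta)\Lambda_d/A$.

The proof is in Appendix C.

Letting $A\to0$ shows that neither $J_d$ nor $\Lambda_d$ can be reduced in Theorem 1. Part 1 also shows that a quarter turn does not always suffice when $n\ge3$. Since $J_d\to\sqrt2$, no angle below $\pi/\sqrt2$ suffices in all dimensions.

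*Remark 2.* If all kernels are lines and $w_{\max}=0$, a recursion attains the optimal gain. Choose unit null vectors $u_k$ with $\vartheta_k=\angle(u_{k-1},u_k)\le\pi/2$. Write $u_{k-1}=u_k\cos\vartheta_k-v_k\sin\vartheta_k$ with a unit vector $v_k\perp u_k$, and put

$$\psi_k=\min\{\vartheta_1+\dots+\vartheta_k,\ \pi/2\},\qquad \zeta_k=u_k\sin\psi_k+v_k\cos\psi_k.$$

Let $\hat\theta_k$ solve $\varphi_k^{\rm T}\hat\theta_k=y_k$ and, once $\psi_k>0$, also $\zeta_k^{\rm T}(\hat\theta_k-\hat\theta_{k-1})=0$. The error $e_k$ is parallel to $u_k$, and $0\le\zeta_k^{\rm T}u_{k-1}\le\sin\psi_{k-1}$. Therefore

$$\|e_k\|\sin\psi_k\le\|e_{k-1}\|\sin\psi_{k-1}+\|\Delta\theta_k\|,$$

and summation gives the gain $1/\sin\bar\Psi$.

*Remark 3.* The lower bound carries over to continuous time. Let $\varphi(t)$ be continuous on $[0,T]$, and let $\Psi^c$ be the supremum of $\Psi$ over all sampling grids. Consider an identifier with finite gain $G$ on piecewise constant parameters that is continuous at $y\equiv0$ in the uniform norm.

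Hold the minimizer of Proposition 1(2), with $\delta=0$, constant between grid points. Its variation is at most $\sin\bar\Psi^c$ and its final value has norm one. Its output tends uniformly to zero as the grid is refined, so the estimate tends to zero. Hence $G\ge1/\sin\bar\Psi^c$.

### 3.2 Peak-free identifier

Fix $\delta,r\ge0$ with

$$\delta r\ge2w_{\max}. \tag{5}$$

Without disturbances one may take $\delta=r=0$. Define the closed convex sets

$$\mathcal A_k=\{z\in\mathbb R^n:\ \|y_k-\varphi_k^{\rm T}z\|\le w_{\max}\}.$$

A sequence $p$ with $p_k\in\mathcal A_k$ is a *consistent path*, and $V(p)$ is its length. The true sequence is consistent. Finding a shortest consistent path is a second-order cone program, a constrained form of the method of [6]. A minimizer exists by compactness if the first point is prescribed or the regressor is FE.

**Proposition 3.** Let (5) hold and $\Psi_\delta>0$. Every shortest consistent path $p$ on $[0,K]$ satisfies

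$$\|p_K-\theta_K\|\le\max\Big\{\frac{V(\theta)}{1-e^{-\Psi_\delta/2}},\ V(\theta)+r\Big\}.$$

The proof is in Appendix D.

The factor tends to one independently of the dimension. Nevertheless, this estimate can peak at arbitrarily large angles (Section 5.2). To remove the peaking completely, we build the path in pieces. The length of the first piece sets the scale for the later ones.

**Algorithm 1.** The inputs are the data and an index $a$.

1. Compute a shortest consistent path $p_0,\dots,p_a$ with both ends free. Let $\ell_0$ be its length. Set $k=a$ and $\lambda=4\ell_0$.
2. While $k<K$, perform the following round.
   - Find the largest $b\in[k,K]$ for which some consistent path on $[k,b]$ starts at $p_k$ and has length at most $\lambda$. Append a shortest such path.
   - If $b<K$, append the Euclidean projection $p_{b+1}$ of $p_b$ onto $\mathcal A_{b+1}$.
   - Set $k\leftarrow\min\{b+1,K\}$ and $\lambda\leftarrow2\lambda$.
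3. Return $\hat\theta=p_K$.

**Theorem 2.** Let (5) hold, and suppose that

$$\Psi_\delta(0,a)\ge\pi,\qquad\Psi_\delta(a,K)\ge9\pi/2. \tag{6}$$

Then, for every parameter sequence and every admissible disturbance, Algorithm 1 satisfies

$$\|\hat\theta-\theta_K\|\le V(\theta)+r.$$

An index $a$ satisfying (6) exists whenever $\Psi_\delta\ge6\pi$. In particular, $\Psi\ge6\pi$ implies $G^*=1$ in every dimension.

The proof is in Appendix E. Its idea is that an error exceeding (3) forces the true path length to grow quadratically in the budget $\lambda$. The error vector then turns through a summable sequence of angles, which contradicts (6).

If $b$ is found by increasing it one index at a time, the algorithm solves at most $2K+1$ convex programs. They are assumed to be solved exactly.

*Remark 4.* A term of the form $w_{\max}/\delta$ is unavoidable. For $\delta>0$, scale the minimizer of Proposition 1(2) by $\pm w_{\max}/\delta$. Both resulting sequences are consistent with $y=0$. Hence any bound (3) has $r\ge(1-\sin\bar\Psi_\delta)\,w_{\max}/\delta$ for every $\delta>0$.

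### 3.3 Linear identifiers

**Theorem 3.** If $\Psi\ge11\pi\sqrt n$, some linear identifier has gain one. Conversely, for every $A<\sqrt{2(n-1)/\pi}$, some regressor with $m=1$ has $\Psi\ge A$ and $G^*_{\rm lin}>1$.

The proof is in Appendix F.

By Theorem 2 and Proposition 2(2) with $A=6\pi$, there are regressors for which $G^*=1$, while every linear identifier has gain at least a constant times $\sqrt n$. Thus the nonlinearity of Algorithm 1 is necessary.

## 4 Discussion

### 4.1 Tuning guidelines

The index $a$ depends only on the regressor, and lower bounds on the angles suffice to choose it. Suppose that $\|\varphi_k\|\le\varphi_{\max}$ and that the window contains non-overlapping FE intervals of level $\alpha$, each with at most $L$ samples. Put

$$\nu=\sqrt{\alpha/L},\qquad\delta=\nu/2,\qquad r=4w_{\max}/\nu.$$

By Proposition 1, each interval contributes an angle of at least $\nu/(2\varphi_{\max})$. So (6) holds if $\lceil2\pi\varphi_{\max}/\nu\rceil$ intervals precede $a$ and $\lceil9\pi\varphi_{\max}/\nu\rceil$ intervals follow it.

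The order $\varphi_{\max}/\nu$ is optimal. For two unit regressors in $\mathbb R^2$ that alternate at a small angle $\vartheta$, one has $L=2$, $\nu=\sin(\vartheta/2)$ and $\Psi=K\vartheta$. Theorem 1 then requires $K\ge\pi/(2\vartheta)$.

### 4.2 Comparison with other approaches

**Projection law.** Without disturbances, its error is at most $V(\theta)$ plus the initial error. Theorem 2 removes the initial error without increasing the coefficient of $V(\theta)$.

**Least squares and DREM.** On a fixed window, the quotient of the two mixed signals in [1] is a linear identifier. The linear lower bounds apply to it for every choice of filter weights. They do not apply directly to the smoothed estimate of [1], which converges only asymptotically.

**Detection and resetting.** The recovery guarantees of [1, 5] assume a dwell time, whereas Theorem 2 does not. On the other hand, those schemes have fixed memory, while Algorithm 1 stores its window. Our lower bound for nonlinear identifiers uses closely spaced jumps, so it does not exclude better performance under a dwell time.

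## 5 Examples

Both examples are computed in closed form, with $w_{\max}=0$.

### 5.1 A decaying regressor

The regressor $\varphi(t)=(1,e^{-t})^{\rm T}$ of [1, Section 5.1] has $\Psi=\arctan e^{-s}-\arctan e^{-t}$ on every grid from $s$ to $t$. Theorem 1 gives

$$G^*=G^*_{\rm lin}=\frac{\sqrt{(1+e^{-2s})(1+e^{-2t})}}{e^{-s}-e^{-t}}.$$

| Window | $[0,0.5]$ | $[0.5,1]$ | $[1,1.5]$ |
|---|---|---|---|
| Least gain | 4.20 | 5.22 | 7.54 |

For $s\ge0$ the angle is always below $\pi/4$, so no window admits a gain of $\sqrt2$ or less.

### 5.2 The shortest consistent path can peak

In the plane, let $\mathcal A_k$ be the line through the points $p_k$ and $\theta_k$ defined by the following steps.

1. Keep $p=(0,0)$ while $\theta$ takes the values $(0,1)$, $(1/4,1)$, $(0,1)$.
2. Move $p$ to $(1,0)$.
3. For $j=1,\dots,N$, move $p$ to $(2^j,0)$ and then move $\theta$ to $(0,2^j)$.
4. With $B=2^N$, move $\theta$ to $(B,H)$.

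The first and last lines are vertical and lie at distance $B=V(p)$. Hence $p$ is a shortest consistent path, and every shortest path moves only horizontally to the right. Since $\mathcal A_0=\mathcal A_2$, such a path starts in $\mathcal A_0\cap\mathcal A_1=\{0\}$. Its endpoint is therefore $(B,0)$, and its error is $H$. For large $H$,

$$V(\theta)=B-\tfrac12+\sqrt{B^2+(H-B)^2}<H.$$

Yet $\Psi\ge2N(\pi/4-\arctan\tfrac12)$ is arbitrarily large.

## 6 Conclusion

For the sampled regression (2), the excitation angle determines the unavoidable disturbance-free peaking to within a factor $\sqrt2$. Below a quarter turn, every exact identifier peaks. With three full turns, Algorithm 1 is peak-free in every dimension, while linear identifiers may need an angle of order $\sqrt n$.

The constant $6\pi$ has not been optimized. The best dimension-free threshold lies in $[\pi/\sqrt2,\,6\pi]$ and remains undetermined. We also leave open whether Theorem 2 has a fixed-memory counterpart for general $n$.

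## Appendix

The angle *swept* by a polygon that avoids the origin is the length of its radial projection onto the unit sphere. Such a polygon can be *unfolded*: send each point $x$ to the planar point with radius $\|x\|$ and polar angle equal to the angle swept so far. Unfolding preserves lengths.

### A Proof of Proposition 1

**Part 1.** Restricting an optimal sequence to the two subintervals gives the left inequality. For the right one, concatenate optimal sequences on $[a,b-1]$ and $[b,c]$. Change the sign of the second if necessary, so that the connecting angle is at most $\pi/2$.

**Part 2.** If the polygon with vertices $x_k$ meets the origin, then $V(x)\ge1$. Otherwise it sweeps at least $\Psi_\delta$. After unfolding, it meets a ray that makes the angle $\bar\Psi_\delta$ with its last point. The distance from that point to the ray is $\sin\bar\Psi_\delta$, which proves the lower bound.

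For attainment, let $u$ be optimal in Definition 2, with partial angle sums $\psi_k$. If $\Psi_\delta<\pi/2$, take $x_k=u_k\cos\Psi_\delta/\cos\psi_k$. This polygon unfolds to a segment of length $\sin\Psi_\delta$. Otherwise take $x=(0,\dots,0,u_K)$.

**Part 3.** Let $x$ be the minimizer of part 2 on $[a,b]$. For every $k\in[a,b]$,

$$\|\varphi_k^{\rm T}x_b\|\le\delta+\varphi_{\max}V(x)\le\delta+\varphi_{\max}\Psi_\delta(a,b).$$

By FE, the left side is at least $\sqrt{\alpha/L}$ for some $k$. This proves the inequality and shows that FE implies $\Psi>0$. Without FE there is a common null vector, so $\Psi=0$. ∎

### B Proof of Theorem 1

**Lower bound.** The minimizer of Proposition 1(2) with $\delta=0$ produces the same data as $\theta\equiv0$. An identifier with finite gain therefore returns zero. Its error is one, while the variation is $\sin\bar\Psi$.

**Nonlinear upper bound.** Fix the data. To each consistent path $p$, assign the ball with center $p_K$ and radius $V(p)/\sin\bar\Psi$ in the $d$-dimensional affine space $\mathcal A_K$. The difference of two consistent paths is null, so Proposition 1(2) shows that any two balls intersect.

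We claim that the balls have a common point after their radii are multiplied by $J_d$ (compare [12]). Any such point is an estimate with the required gain.

By compactness, it suffices to consider finitely many balls, with centers $z_i$ and radii $\rho_i$. If a radius is zero, that center lies in every ball. Otherwise let $z$ minimize $\mu=\max_i\|z_i-z\|/\rho_i$. We may assume $\mu>0$.

By optimality and Carathéodory's theorem, zero is a convex combination of at most $d+1$ unit vectors $(z_i-z)/(\mu\rho_i)$ whose indices attain the maximum. Expanding its squared norm shows that two of these vectors have inner product at most $-1/d$. For this pair,

$$(\rho_i+\rho_j)^2\ge\|z_i-z_j\|^2\ge\mu^2\Big(\rho_i^2+\rho_j^2+\frac2d\rho_i\rho_j\Big)\ge\mu^2\,\frac{d+1}{2d}\,(\rho_i+\rho_j)^2.$$

Thus $\mu\le J_d$.

**Linear upper bound.** We use the extension form of Grünbaum's bound [13]: a linear map from a subspace of a normed space into Euclidean $\mathbb R^d$ extends to the whole space with its norm multiplied by at most $\Lambda_d$.

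Give sequences of increments the norm $\sum_k\|\Delta x_k\|$. By Proposition 1(2), the map $\Delta x\mapsto x_K\in\ker\varphi_K^{\rm T}$ is well defined on increments of null sequences and has norm $1/\sin\bar\Psi$. Let $F$ be such an extension of it.

The linear map $\theta\mapsto\theta_K-F(\Delta\theta)$ vanishes on null sequences. It is therefore a linear function of the data, and its gain is $\|F\|\le\Lambda_d/\sin\bar\Psi$. ∎

### C Proof of Proposition 2

Take unit vectors $v_1,\dots,v_M\in\mathbb R^d$ and put $\mu=\min_{\|z\|=1}\sum_i|v_i^{\rm T}z|$. Let $\varphi_k=(1,\varepsilon c_k)$, where $c_k$ runs $N$ times through the cycle $0,v_1,0,v_2,\dots,0,v_M$ and ends with $0$. Fix $\tau>0$ and set $\varepsilon=\tau/(2N)$.

Consider a null sequence on one cycle, including the closing zero, with variation $V$ and final value $(0,z)$, where $\|z\|=1$. Its first coordinate is zero when $c_k=0$. When $c_k=v_i$, that coordinate has absolute value at least $\varepsilon(|v_i^{\rm T}z|-V)$. Hence $V\ge2\varepsilon(\mu-MV)$. Proposition 1 gives

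$$\Psi\ge\frac{\tau\mu}{1+2\varepsilon M}, \tag{7}$$

and the right side tends to $\tau\mu$ as $N\to\infty$.

**Part 1.** Let the $v_i$ be the $d+1$ vertices of a regular simplex, so that $v_i^{\rm T}v_j=-1/d$ for $i\ne j$. For a unit vector $z$, the numbers $b_i=v_i^{\rm T}z$ satisfy $\sum b_i=0$ and $\sum b_i^2=(d+1)/d$. Since $\max|b_i|\le\frac12\sum|b_i|$, we get $\mu\ge\sqrt{2(d+1)/d}$.

Choose $\vartheta\in(A/J_d,\pi/2)$ and $\tau=\vartheta d/(d+1)$. Then $\tau\mu\ge J_d\vartheta>A$, so (7) gives $\Psi\ge A$ for large $N$. Put

$$h=\frac{\vartheta}{2N}=\varepsilon\,\frac{d+1}d,\qquad\rho(t)=\frac{\cos\vartheta}{\cos t},\qquad\rho_i=\rho(ih).$$

In cycle $l$, let $y_k=0$ if $c_k=0$, and $y_k=-\varepsilon\rho_{2l-1}/d$ otherwise.

We construct $d+1$ paths consistent with these data. In cycle $l$, the last $d$ coordinates of path $j$ are $\rho_{2l-2}v_j$ before the sample with $c_k=v_j$, are $\rho_{2l-1}v_j$ at that sample, and are $\rho_{2l}v_j$ after it. Consistency determines the first coordinate:

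- it is zero if $c_k=0$;
- it is $-h\rho_{2l-1}$ if $c_k=v_j$;
- it is $O(h^2)$ at the remaining samples.

As $N\to\infty$, the length of each path therefore tends to

$$\int_0^\vartheta\sqrt{\rho^2+\dot\rho^2}\,dt=\sin\vartheta.$$

The endpoints $(0,v_j)$ are unit vectors with zero mean, so every estimate is at distance at least one from one of them. Thus $\liminf_N G^*\ge1/\sin\vartheta$. Taking $\vartheta$ close to $A/J_d$ proves part 1.

**Part 2.** Choose the $v_i$ to approximate the uniform distribution on the sphere, so that $d\mu/M$ is arbitrarily close to $\Lambda_d$.

Consider a linear identifier with finite gain $G$. For each basis vector $e_i\in\mathbb R^d$, the sequence $x_k=(-\varepsilon c_k^{\rm T}e_i,\,e_i)$ is null. By (4), $(0,e_i)=\sum_kH_k\Delta x_k$. Take the inner product with $(0,e_i)$ and sum over $i$. With $e_0=(1,0)\in\mathbb R^n$, this gives

$$d=-\varepsilon\sum_k(0,\Delta c_k)^{\rm T}H_ke_0\le2\varepsilon NMG=\tau MG.$$

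Take $\tau$ slightly larger than $A/\mu$, and then take $N$ large in (7). ∎

### D Proof of Proposition 3

For a consistent path $p$, put $x_k=\theta_k-p_k$. The *error polygon* goes from $x_{k-1}$ to $x_{k-1}+\Delta\theta_k$ along a *$\theta$-side*, and then to $x_k$ along a *$p$-side*. Since $\|\varphi_k^{\rm T}x_k\|\le2w_{\max}$, condition (5) gives the following fact.

**(S)** If $\|x\|>r$ along the error polygon on $[a,b]$, then this polygon sweeps at least $\Psi_\delta(a,b)$.

**Lemma 1.** Let $p$ be a shortest consistent path on $[a,b]$, with $p_b$ free and $p_a$ either free or prescribed. Take any point $x$ of the error polygon. Let $\sigma$ and $\ell$ be the remaining lengths of $\theta$-sides and of $p$-sides after that point. Then

$$\sqrt{\|x_b\|^2+\ell^2}\le\|x\|+\sigma.$$

*Proof.* The convex optimality conditions give vectors $\xi_{a+1},\dots,\xi_b$ with $\|\xi_k\|\le1$, and with $\xi_k=\Delta p_k/\|\Delta p_k\|$ whenever $\Delta p_k\ne0$. Setting $\xi_{b+1}=0$, they satisfy $(\xi_k-\xi_{k+1})^{\rm T}(z-p_k)\ge0$ for all $z\in\mathcal A_k$ and $a<k\le b$. Taking $z=\theta_k$ yields

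$$\xi_{k+1}^{\rm T}x_k\le\xi_k^{\rm T}x_k. \tag{8}$$

If $p_a$ is free, (8) also holds for $k=a$ with $\xi_a=0$.

Travel along the polygon from the given point. Let $l$ be the length of $p$-sides travelled, and let $\xi=\xi_k$ during step $k$. Define $F\ge0$ by

$$F^2=\|x+l\xi\|^2+l^2(1-\|\xi\|^2)=\|x\|^2+2l\,\xi^{\rm T}x+l^2.$$

On a $\theta$-side, $F$ increases at most at unit rate. On a $p$-side, $\|\xi\|=1$ and $x+l\xi$ is constant, so $F$ is constant. By (8), replacing $\xi_k$ with $\xi_{k+1}$ at $x_k$ does not increase $F$. The initial value of $F$ is $\|x\|$, and the final value is $\sqrt{\|x_b\|^2+\ell^2}$. ∎

To prove the proposition, write $V=V(\theta)$ and suppose that $e=\|x_K\|>V+r$. Let $s$ be the length of $\theta$-sides travelled from $x_0$. Lemma 1 gives $\|x\|\ge e-V+s>r$ along the polygon. Hence the $\theta$-sides sweep at most

$$\int_0^V\frac{ds}{e-V+s}=\ln\frac e{e-V}.$$

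Let $\chi$ be the angle in $\mathbb R^{n+1}$ between $(x,0)$ and $(\xi,\sqrt{1-\|\xi\|^2})$. It starts and ends at $\pi/2$, because $\xi_0=\xi_{K+1}=0$. It changes as follows:

- by (8), it does not decrease when $\xi$ is replaced;
- on a $p$-side, it increases by exactly the swept angle;
- on a $\theta$-side, it decreases by at most the swept angle.

So the $p$-sides sweep no more than the $\theta$-sides. By (S), $\Psi_\delta\le2\ln\big(e/(e-V)\big)$. This is equivalent to $e\le V/(1-\exp(-\Psi_\delta/2))$. ∎

### E Proof of Theorem 2

Define the *excess* of a polygon from $x'$ to $x''$ as $E=\text{length}-\|x''\|+\|x'\|$. It is nonnegative and additive under concatenation. Put $f(t)=\max\{t,\sqrt t\}$.

**Lemma 2.** A polygon that avoids the origin and sweeps the angle $\vartheta$ satisfies

$$E\ge\|x'\|\big(1-\cos\min\{\vartheta,\pi\}\big).$$

If it stays in $\{\|x\|\ge\rho\}$ with $\rho>0$, then $\vartheta\le\frac\pi2f(E/\rho)$.

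*Proof.* For $\vartheta\le\pi$, unfold the polygon and project it onto the direction of its last point. This shows that its length is at least $\|x''\|-\|x'\|\cos\vartheta$. For $\vartheta>\pi$, apply this bound to the initial part that sweeps $\pi$.

For the second claim with $\vartheta\le\pi/2$, use $1-\cos\vartheta\ge(2\vartheta/\pi)^2$. Otherwise cut the polygon into $\lceil\vartheta/\pi\rceil$ parts sweeping equal angles $t\in[\pi/2,\pi]$, and use $1-\cos t\ge2t/\pi$ on each part. ∎

**Existence of the index.** Let $\Psi_\delta\ge6\pi$, and let $a$ be the first index with $\Psi_\delta(0,a)\ge\pi$. Proposition 1(1) gives $\Psi_\delta(a,K)>6\pi-\pi-\pi/2$, so (6) holds.

Now assume (6), and suppose for contradiction that $\|x_K\|>V(\theta)+r$.

**Step 1: the scale of the error.** At any point of the error polygon, let $s$ be the length of $\theta$-sides travelled, and put $D=\|x\|-s$. Subscripts denote values at the points $x_k$.

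Every piece of the path produced by Algorithm 1 is a shortest path, including each projection step. By Lemma 1, $D$ at any point of a piece is at least its value at the end of that piece. Consequently $D$ is nonincreasing along the ends of the pieces, and

$$D\ge D_K>r\ge0\quad\text{everywhere}. \tag{9}$$

Thus (S) applies. The polygon on $[0,a]$ sweeps at least $\pi$, and its excess is $\ell_0+D_0-D_a$. Since $\|x_0\|=D_0$, Lemma 2 gives $D_0+D_a\le\ell_0$. As $D_0\ge D_a$, it follows that $0<D_a\le\ell_0/2$. Also $s_a\ge\ell_0$, because $\theta$ is consistent.

From now on, measure lengths in units of $\ell_0/2$. Then $s_a\ge2$, and $0<D\le1$ at index $a$ and at all later piece ends. The budget in round $j=0,1,\dots$ is $\lambda_j=2^{j+3}$.

**Step 2: growth of the true path.** Let round $j$ run from index $k_j$ to index $k_{j+1}$, and put $\rho_j=s_{k_j}$. Suppose the round contains a projection, as every round except possibly the last does. Let $\ell'$ and $\ell''$ be the lengths of its two pieces. Maximality of $b$ gives $\ell'+\ell''>\lambda_j$, so $\ell'^2+\ell''^2>\lambda_j^2/2$.

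Apply Lemma 1 to the second piece, then the triangle inequality in $\mathbb R^2$, and then Lemma 1 to the first piece:

$$\begin{aligned}\sqrt{\|x_{k_{j+1}}\|^2+\ell''^2+\ell'^2}&\le\sqrt{\|x_b\|^2+\ell'^2}+\|\Delta\theta_{b+1}\|\\&\le\|x_{k_j}\|+\rho_{j+1}-\rho_j\ \le\ \rho_{j+1}+1.\end{aligned}$$

By (9), $\|x_{k_{j+1}}\|>\rho_{j+1}$. Squaring gives $2\rho_{j+1}+1>\lambda_j^2/2$, that is,

$$\rho_{j+1}>4^{j+2}-\tfrac12. \tag{10}$$

**Step 3: the angle of one round.** First omit the $p$-side of the projection, if there is one. The rest of round $j$ stays in $\{\|x\|\ge\rho_j\}$. Its excess is $\ell'+D_{\rm start}-D_{\rm end}\le\lambda_j+1$. By Lemma 2 and (10), it sweeps at most $\frac\pi2f(t_j)$, where

$$t_0=\frac92,\qquad t_j=\frac{2^{j+3}+1}{4^{j+1}-1/2}\quad(j\ge1).$$

The omitted side runs from $z=\theta_{b+1}-p_b$ to $x_{b+1}$. The projection property gives $(z-x_{b+1})^{\rm T}x_{b+1}\ge0$. Moreover, $\|z\|\le\|x_b\|+\|\Delta\theta_{b+1}\|\le\rho_{j+1}+1$. Hence the angle $\beta_j$ swept by this side satisfies

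$$\cos\beta_j\ge\frac{\|x_{b+1}\|}{\|z\|}\ge\frac{\rho_{j+1}}{\rho_{j+1}+1}.$$

Thus $\beta_j\le\pi/2$, and the inequality $1-\cos\beta_j\ge(2\beta_j/\pi)^2$ gives $\beta_j\le\frac\pi2\rho_{j+1}^{-1/2}$.

**Step 4: summation.** We have $t_1=34/31$, $t_2=66/127$, and $t_{j+1}\le t_j/2$ for $j\ge1$. The lower bounds (10) start at $31/2$ and at least quadruple in each round. Therefore the polygon on $[a,K]$ sweeps at most

$$\frac\pi2\left(\frac92+\frac{34}{31}+\frac{\sqrt{66/127}}{1-2^{-1/2}}+\frac2{\sqrt{31/2}}\right)<\frac\pi2\cdot8.6<\frac{9\pi}2.$$

This contradicts (S) and (6). ∎

### F Proof of Theorem 3

The converse follows from Proposition 2(2), since $\Lambda_{n-1}\ge\sqrt{2(n-1)/\pi}$.

Let $\Psi\ge11\pi\sqrt n$. Repeatedly cut off the shortest initial interval whose angle is at least $\pi/2$. By Proposition 1(1), each cut reduces the remaining angle by less than $\pi$. After extending the last interval to $K$, we obtain $N\ge10\sqrt n$ blocks $[t_{j-1},t_j]$, each with angle at least $\pi/2$. By Proposition 1(2), every null sequence satisfies

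$$\|x_{t_j}\|\le\sum_{t_{j-1}<k\le t_j}\|\Delta x_k\|. \tag{11}$$

**Step 1: duality.** We shall show that all sequences of $n\times n$ matrices with $\varphi_k^{\rm T}X_k=0$ satisfy

$${\rm tr}\,X_K\le\sum_k\|\Delta X_k\|_*. \tag{12}$$

Given (12), the Hahn–Banach theorem provides matrices $H_k$ with $\|H_k\|\le1$ such that ${\rm tr}\,X_K=\sum_k{\rm tr}(H_k\Delta X_k)$ for all these sequences. Taking $X_k=x_kv^{\rm T}$ with arbitrary $v$ gives $x_K=\sum_kH_k\Delta x_k$ for every null $x$. Hence $\theta_K-\sum_kH_k\Delta\theta_k$ is a linear function of the data. Its gain is at most one, and so equals one by Theorem 1.

**Step 2: two indices.** Suppose that (12) fails. Put $s_k=\sum_{i\le k}\|\Delta X_i\|_*$. By the triangle inequality, $\|X_k\|_*>s_k$ for all $k$. Let $\rho>0$ be the least value of $\|X_{t_j}\|_*$ for $1\le j\le N$, attained at $a=t_{j_0}$.

Apply (11) to the sequences $X_kv_i$, where the $v_i$ are the right singular vectors of $X_{t_j}$, and sum over $i$. Since $\sum_i\|\Delta X_kv_i\|\le\sqrt n\,\|\Delta X_k\|_*$, every block adds at least $\rho/\sqrt n$ to $s$. As $s_a<\rho$, we get $j_0<\sqrt n$.

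Let $b$ be the block end $\lceil7\sqrt n\rceil$ blocks after $a$. Then $s_b-s_a\ge7\rho$, and $N'>2\sqrt n-1$ blocks remain after $b$.

**Step 3: normalization by least squares.** Take polar decompositions $X_a=O_aP_a$ and $\Delta X_i=O_iP_i$ for $i>a$, with $O_i$ orthogonal and $P_i\succeq0$. For $k\ge a$ and $\varepsilon>0$, define

$$S_k=\varepsilon I+\sum_{i=a}^kP_i,\qquad Q_k(U)=\varepsilon\|U\|_F^2+\sum_{i=a}^k\|(O_i-U)P_i^{1/2}\|_F^2.$$

Because (12) fails, for small $\varepsilon$ we have

$$Q_k(I)\le Q_K(I)=n\varepsilon+2(\rho+s_K-s_a-{\rm tr}\,X_K)<2\rho.$$

The minimizer of $Q_k$ is $U_k=X_kS_k^{-1}$, so $\varphi_k^{\rm T}U_k=0$. With $q_k=Q_k(U_k)$,

$$Q_k(U)=q_k+\|(U-U_k)S_k^{1/2}\|_F^2.$$

For $k\ge b$ we have $S_k\succeq S_b$ and ${\rm tr}\,S_b\ge8\rho$. Hence

$$\|U_kS_b^{1/2}\|_F\ge\|S_b^{1/2}\|_F-\|(I-U_k)S_k^{1/2}\|_F\ge\sqrt{8\rho}-\sqrt{2\rho}=\sqrt{2\rho}. \tag{13}$$

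**Step 4: variation of $U$.** The usual recursive least-squares identities are

$$\Delta U_kS_{k-1}=(O_k-U_k)P_k,\qquad\Delta q_k=\|\Delta U_kS_{k-1}^{1/2}\|_F^2+\|(O_k-U_k)P_k^{1/2}\|_F^2.$$

For $\xi\in\mathbb R^n$, put $\zeta=S_k^{-1}\xi$. The first identity gives $\Delta U_k\xi=(O_k-U_k)P_k\zeta+\Delta U_kP_k\zeta$. By the second identity and the Cauchy–Schwarz inequality,

$$\|\Delta U_k\xi\|^2\le\Delta q_k\;\zeta^{\rm T}(P_k+P_kS_{k-1}^{-1}P_k)\zeta=\Delta q_k\;\xi^{\rm T}(S_{k-1}^{-1}-S_k^{-1})\xi.$$

Take $\xi=S_b^{1/2}g$, sum the square roots over $k>b$, and use Cauchy–Schwarz again. Since $q_K<2\rho$, the null sequence $U_k\xi$ has variation at most $\sqrt{2\rho}\,\|g\|$ on $[b,K]$. By (11),

$$\sum_{t_j>b}\|U_{t_j}S_b^{1/2}g\|\le\sqrt{2\rho}\,\|g\|.$$

Let $g$ be a standard Gaussian vector. Then ${\rm E}\|g\|\le\sqrt n$. Also ${\rm E}\|Bg\|\ge\sqrt{2/\pi}\,\|B\|_F$ for every matrix $B$, by Jensen's inequality in the singular basis of $B$. Taking expectations and using (13) gives $N'\le\sqrt{\pi n/2}$.

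For $n\ge2$, this contradicts $N'>2\sqrt n-1$. Thus (12) holds. ∎
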